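# Sample Complexity of Dictionary Learning on Mixing Data by One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Guo bounded the generalization error of a dictionary with $K$ atoms learned from a stationary β-mixing sequence. That proof combines independent blocks, McDiarmid's inequality, symmetrization and a Rademacher bound resting on Slepian's lemma. This paper replaces the four steps by one telescoping sum and proves every lemma it uses. The resulting bound is uniform over all dictionaries, has smaller constants, and does not depend on the ℓ₁ radius of the codes. Guo's printed statement omits a factor $\sqrt{\ln(1/\delta)}$ and is false for extremely small $\delta$. We prove the corrected statement for every $\delta$, and the printed one in a range that contains every $\delta\ge e^{-500}$ and is optimal up to a constant in the exponent.

**Keywords:**

Dictionary learning; Sample complexity; β-mixing; Martingale

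## 1. Introduction

A dictionary $D\in\mathbb R^{d\times K}$ represents a signal by a combination of its columns with small coefficients. Fix $M>0$ and $\gamma\ge0$, and write $\|\cdot\|$ for the Euclidean norm. The cost of coding a signal $x$ in the unit ball is

$$\ell_D(x)=\min_{\|y\|_1\le M}\big(\|x-Dy\|^2+\gamma\|y\|_1\big).\tag{1}$$

The choice $y=0$ shows that $0\le\ell_D(x)\le1$. The sample complexity problem asks how far the average cost on a training set can be from the expected cost, uniformly in $D$.

For independent samples, Maurer and Pontil [2] gave bounds that do not depend on $d$. Vainsencher, Mannor and Bruckstein [3] and Gribonval et al. [4] gave dimension-dependent bounds by covering numbers. Guo [1] carried the bound of [2] over to β-mixing samples with Yu's independent blocks [5], as Mohri and Rostamizadeh [6] did for general function classes.

The simplest route we know from earlier results follows the same plan, with Maurer's vector contraction inequality [7] in place of Slepian's lemma. After a Lipschitz estimate for the loss, it still needs four separate arguments over the whole sample: decoupling, concentration, symmetrization and contraction. Its constant also grows with $M$, because the codes in [2] must be rescaled into the unit ball.

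The proof below passes through the sample once. It starts from a sum of random linear functionals, whose supremum is bounded by the Cauchy–Schwarz inequality, and exchanges them one at a time for the actual observations. Each exchange costs a martingale difference and one total variation distance. No independent blocks are constructed and no Rademacher complexity is estimated.

Several ideas are borrowed. Filling the future with random terms is the "random playout" of online learning, as developed by Rakhlin, Shamir and Sridharan [9]. Lemma 3 joins one-sample symmetrization to the one-step contraction argument of Meir and Zhang [8], in Maurer's vector form [7]. Spaced subsequences are used for mixing data in [10, 11, 12], with martingales in the first two. Kuznetsov and Mohri [13] avoid blocks by means of sequential complexities and a discrepancy term. Averaging dependent sums inside an exponential moment goes back to Hoeffding [14]. Lemma 2 uses a standard exact penalty and the augmented matrix of ridge regression, and a factorization of $D$ through an isometry already occurs in [2]. The contribution here is the combination into one short argument, together with the removal of $M$ from the bound.

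## 2. Preliminaries

### 2.1. β-mixing sequence

Let $\{x_i\}_{i\ge1}$ be a stationary sequence in the unit ball of $\mathbb R^d$, with marginal law $\rho$. Put $\sigma_1^k=\sigma(x_1,\dots,x_k)$ and $\sigma_k^\infty=\sigma(x_k,x_{k+1},\dots)$. The empirical and expected errors are

$$L_n(D)=\frac1n\sum_{i=1}^n\ell_D(x_i),\qquad L(D)=\int\ell_D\,d\rho .$$

Unless stated otherwise, suprema run over all $D\in\mathbb R^{d\times K}$. Every function of $D$ below is continuous, so these suprema are measurable.

**Definition 1** The mixing coefficients of the sequence are

$$\beta(b)=\sup_kE\sup_{A\in\sigma_{k+b}^\infty}\big|P(A\mid\sigma_1^k)-P(A)\big|,$$

and the sequence is β-mixing if $\beta(b)\to0$.

Write $d_{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. We use the definition only through

$$E\,d_{TV}\big(\mathrm{Law}(x_{k+b}\mid\sigma_1^k),\rho\big)\le\beta(b).\tag{2}$$

### 2.2. Functions of bounded range

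The following facts are classical. The second is Hoeffding's lemma [14].

**Lemma 1** Let a measurable function $v$ take values in an interval of length 1. For probability measures $Q,Q'$ and real $\lambda$,

$$\int v\,dQ\le\int v\,dQ'+d_{TV}(Q,Q'),\qquad \int e^{\lambda(v-\int v\,dQ)}\,dQ\le e^{\lambda^2/8}.$$

*Proof.* Shift $v$ into $[0,1]$. The first bound follows from $v=\int_0^1\mathbf 1\{v>t\}\,dt$. In the second, the logarithm of the left side vanishes at $\lambda=0$ together with its derivative. Its second derivative is the variance of $v$ under a tilted law, which is at most $1/4$. ∎

### 2.3. Lipschitz bound of the loss

Let $\kappa=\max(\gamma,1/M)$. To each $D$ attach the matrices

$$S=(D^\top D+\kappa^2I)^{-1/2},\qquad T=DS,\qquad B=\kappa S,\qquad A_D=\begin{pmatrix}T\\B\end{pmatrix}.$$

Then $T^\top T+B^\top B=I$, so $\|A_D\|_F=\sqrt K$. Primes denote the matrices attached to a second dictionary $D'$.

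**Lemma 2** For all $D,D'$ and $\|x\|\le1$,

$$|\ell_D(x)-\ell_{D'}(x)|\le\sqrt{65K}\,\Big(\|(T-T')^\top x\|^2+\|B-B'\|_F^2\Big)^{1/2}.\tag{3}$$

*Proof.* The function $h(t)=\gamma\min(t,M)+\max(t/M-1,0)$ is $\kappa$-Lipschitz and equals $\gamma t$ on $[0,M]$. If $\|y\|_1>M$, put $\theta=M/\|y\|_1$. By convexity, the feasible code $\theta y$ costs at most

$$\theta\|x-Dy\|^2+(1-\theta)+\gamma M\le\|x-Dy\|^2+h(\|y\|_1).$$

Hence $\ell_D(x)$ is the minimum of the right side over all $y\in\mathbb R^K$. Substituting $y=Sw$ gives

$$\ell_D(x)=\min_{w\in\mathbb R^K}\Big\{\|x\|^2+\|w\|^2-2\langle T^\top x,w\rangle-\|Bw\|^2+h\big(\|Bw\|_1/\kappa\big)\Big\}.\tag{4}$$

Let $y=Sw$ be optimal in (1). Its cost is at most 1, so $\|Bw\|\le\kappa\|y\|_1\le1$ and $\|Tw\|=\|Dy\|\le2$. Thus $\|w\|\le\sqrt5$. Insert this same $w$ in formula (4) for $D'$. Since $\|Bw\|^2-\|B'w\|^2\le2\langle Bw,(B-B')w\rangle$ and $\|\cdot\|_1\le\sqrt K\|\cdot\|$,

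$$\ell_{D'}(x)-\ell_D(x)\le\sqrt5\,\Big(2\|(T-T')^\top x\|+(2+\sqrt K)\|B-B'\|_F\Big).$$

Apply Cauchy–Schwarz with $4+(2+\sqrt K)^2\le13K$, and then exchange $D$ and $D'$. ∎

### 2.4. Replacement of one sample

Take independent $\xi\sim\rho$, $g\in\mathbb R^K$ and $G\in\mathbb R^{K\times K}$, where $g$ and $G$ have independent standard normal entries. With the Frobenius inner product, define

$$Z=\begin{pmatrix}\xi g^\top\\G\end{pmatrix},\qquad W(D)=21\sqrt K\,\langle A_D,Z\rangle=21\sqrt K\big(\langle T^\top\xi,g\rangle+\langle B,G\rangle\big).$$

The matrices $Z$ and $-Z$ have the same law, and $E\|Z\|_F^2\le K+K^2\le2K^2$.

Given $\xi$, the difference $W(D)-W(D')$ is a centered normal variable. Its mean absolute value is $\sqrt{2/\pi}$ times its standard deviation. Since $21\sqrt{2/\pi}>2\sqrt{65}$, Lemma 2 gives

$$2|\ell_D(\xi)-\ell_{D'}(\xi)|\le E\big[\,|W(D)-W(D')|\ \big|\ \xi\,\big].\tag{5}$$

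**Lemma 3** Fix $s\in\{1,-1\}$ and put $f_D(x)=s(L(D)-\ell_D(x))$. For every bounded continuous function $a$,

$$E\sup_D\big[a(D)+f_D(\xi)\big]\le E\sup_D\big[a(D)+W(D)\big].\tag{6}$$

*Proof.* Write $2[a(D)+f_D(\xi)]=[a(D)+2sL(D)]+[a(D)-2s\ell_D(\xi)]$. The first bracket is at most $E\sup_D[a(D)+2s\ell_D(\xi)]$. So twice the left side of (6) is at most

$$E\sup_{D,D'}\big[a(D)+a(D')+2|\ell_D(\xi)-\ell_{D'}(\xi)|\big]\le E\sup_{D,D'}\big[a(D)+a(D')+|W(D)-W(D')|\big],$$

where we used (5). By symmetry in $D$ and $D'$, the last absolute value may be dropped. What remains is $E\sup(a+W)+E\sup(a-W)=2E\sup(a+W)$. ∎

## 3. Main results

Let $\mu$ and $b$ be positive integers with $2\mu b\le n$. They are called $\mu_n$ and $b_n$ in [1].

**Theorem 1** For every $0<\delta<1$, with probability at least $1-2\delta-\sqrt\mu\,\beta(b)$,

$$\sup_{D\in\mathbb R^{d\times K}}|L(D)-L_n(D)|\le\frac{21K^2+1+\frac12\sqrt{\ln(1/\delta)}}{\sqrt\mu}.\tag{7}$$

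The proof in [1] treats the empirical error as an average of single-sample costs, which is $L_n$. The definition displayed in [1, Eq. (12)] instead constrains the whole code matrix. With $X=(x_1,\dots,x_n)$ and the entrywise ℓ₁ norm, it reads

$$\tilde L_n(D)=\min_{\|Y\|_1\le M}\Big(\frac1n\|X-DY\|_F^2+\gamma\|Y\|_1\Big).$$

The next statement is Guo's theorem in its uniform, two-sided form, for both definitions and for every value $c\ge1$ of the constant in [1].

**Corollary 1** Let $\mathcal D_K$ be the set of dictionaries whose columns have norm at most 1. Let $R_n$ be either $L_n$ or $\tilde L_n$, and put

$$U=\sup_{D\in\mathcal D_K}|ER_n(D)-R_n(D)|,\qquad C=33c^2K^2+1+2\sqrt KM .$$

For every $0<\delta<1/2$, with probability at least $1-(2\delta+4\mu\beta(b))$,

$$U\le\frac{33c^2K^2+(1+2\sqrt KM)\sqrt{\ln(1/\delta)}}{\sqrt\mu}.\tag{8}$$

If $\delta\ge e^{-4C^2/9}$, and in particular if $\delta\ge e^{-500}$, then on the same event the bound printed in [1] holds:

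$$U\le C/\sqrt\mu .\tag{9}$$

For $\delta\ge1/2$ the probability bound is vacuous. Remark 1 shows that the restriction on $\delta$ in (9) cannot be removed.

### 3.1. Proof of Theorem 1

Fix a sign $s$ and let $f_D$ be as in Lemma 3. Split the sample into $b$ subsequences according to the index modulo $b$. Let $z_1,\dots,z_m$ be one of them, so that $m\ge2\mu$. Let $\mathcal F_j$ be generated by the original sequence up to and including $z_j$, with $\mathcal F_0$ trivial. By (2) and stationarity,

$$\tau_j=d_{TV}\big(\mathrm{Law}(z_j\mid\mathcal F_{j-1}),\rho\big)\quad\text{satisfies}\quad E\tau_j\le\beta(b).$$

Take independent copies $(Z_i,W_i)$ of $(Z,W)$, independent of the data, and let $E_W$ integrate over these copies only. For $0\le j\le m$, define

$$V_j=E_W\sup_D\Big[\sum_{i\le j}f_D(z_i)+\sum_{j<i\le m}W_i(D)\Big].\tag{10}$$

The last term $V_m$ is the deviation to be bounded. For the first term, the $Z_i$ are independent and centered, so Cauchy–Schwarz gives

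$$V_0\le21K\,E\Big\|\sum_{i=1}^mZ_i\Big\|_F\le21K^2\sqrt{2m}\le\frac{21K^2m}{\sqrt\mu}.$$

Fix $z_1,\dots,z_{j-1}$ and regard $V_j$ as a function $v(z_j)$. Since $0\le\ell_D\le1$, its values lie in an interval of length 1. Apply Lemma 3 with $a(D)=\sum_{i<j}f_D(z_i)+\sum_{i>j}W_i(D)$ and integrate over these $W_i$. This gives $\int v\,d\rho\le V_{j-1}$. Put $\Delta_j=V_j-E[V_j\mid\mathcal F_{j-1}]$. The two parts of Lemma 1 now yield

$$V_j-V_{j-1}\le\tau_j+\Delta_j,\qquad E\big[e^{\lambda\Delta_j}\mid\mathcal F_{j-1}\big]\le e^{\lambda^2/8}.$$

Sum over $j$, and write $\tau=\frac1m\sum_j\tau_j$ and $N=\frac1m\sum_j\Delta_j$. Then

$$\sup_D\frac1m\sum_{j=1}^mf_D(z_j)\le\frac{21K^2}{\sqrt\mu}+\tau+N.\tag{11}$$

Linearity and successive conditioning give

$$E\tau\le\beta(b),\qquad Ee^{\lambda N}\le e^{\lambda^2/(8m)}\le e^{\lambda^2/(16\mu)}.\tag{12}$$

Average (11) over the $b$ subsequences, weighting each by its length divided by $n$. This gives

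$$\sup_D\,s\big(L(D)-L_n(D)\big)\le\frac{21K^2}{\sqrt\mu}+\bar\tau+\bar N_s .$$

By (12) and convexity of the exponential, $E\bar\tau\le\beta(b)$ and $Ee^{\lambda\bar N_s}\le e^{\lambda^2/(16\mu)}$. No independence between subsequences is needed. For $t>0$, Markov's inequality, with $\lambda=8\mu t$ in the second case, gives

$$P\{\bar\tau>1/\sqrt\mu\}\le\sqrt\mu\,\beta(b),\qquad P\{\bar N_s>t\}\le e^{-4\mu t^2}.$$

Take $t=\frac12\sqrt{\ln(1/\delta)/\mu}$. Since $\bar\tau$ does not depend on $s$, a union bound over the events for $\bar\tau$, $\bar N_1$ and $\bar N_{-1}$ proves (7). ∎

### 3.2. Proof of Corollary 1

For $D\in\mathcal D_K$ we have $\|x_i-Dy_i\|^2\ge\|x_i\|^2-2\|y_i\|_1$. Together with the choice $Y=0$, this gives

$$L_n(0)-2M/n\le\tilde L_n(D)\le L_n(0).$$

Hence $|E\tilde L_n(D)-\tilde L_n(D)|\le|L(0)-L_n(0)|+M/\sqrt\mu$. For either choice of $R_n$, the event (7) therefore implies

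$$\sqrt\mu\,U\le21K^2+1+M+\tfrac12\sqrt{\ln(1/\delta)} .$$

This event has the required probability, since $\sqrt\mu\le4\mu$. Inequality (8) follows because $\sqrt{\ln(1/\delta)}>1/2$. For (9), note that $21K^2+1+M\le2C/3$, and that the last term is at most $C/3$ when $\delta\ge e^{-4C^2/9}$. Finally, $C\ge34$ gives $4C^2/9>500$. ∎

**Remark 1** In [1], the bound $C/\sqrt\mu$ is asserted for all $\delta>0$. The factor $\sqrt{\ln(1/\delta)}$ is lost between the two lines of Eq. (21) there, and (8) restores it. Without this factor the assertion fails for every $\delta\le e^{-6C^2}$, even in one-sided form and for a single dictionary.

To see this, let the $x_i$ be independent and uniform on $\{0,e_1\}\subset\mathbb R^2$, and let every column of $D$ be $e_2$. The zero code is optimal under both definitions, so $R_n(D)$ is the fraction of nonzero samples. Take $b=1$, $\mu=\lfloor4C^2\rfloor+1$ and $n=2\mu$, so that $\beta(b)=0$. All samples vanish with probability $2^{-n}\ge2^{-8C^2-2}>2\delta$. On that event,

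$$ER_n(D)-R_n(D)=1/2>C/\sqrt\mu .$$

Thus the range of $\delta$ in (9) is optimal up to the constant in the exponent.

**Remark 2** The change of variables in Section 2.3 is needed only to make the bound independent of $M$ and of the size of the columns. An application of [2] requires $c\ge\max(1,M)$. For such $c$ and for $D,D'\in\mathcal D_K$, Lemma 2 can be replaced by the estimate of [2], obtained by expanding the square:

$$|\ell_D(x)-\ell_{D'}(x)|\le2M\|(D-D')^\top x\|+M^2\|D^\top D-D'^\top D'\|_F .$$

Take $T=D$, $B=D^\top D$ and $W(D)=6c^2\langle A_D,Z\rangle$. Then (5) holds and $\|A_D\|_F\le\sqrt2K$. The same proof gives (7) on $\mathcal D_K$, with $9c^2K^2$ in place of $21K^2$.

## 4. Conclusion

The $K^2/\sqrt\mu$ bound for dictionary learning on β-mixing data follows from a Lipschitz estimate, a one-sample replacement inequality and the telescoping of (10). Dependence enters only through the conditional law of one observation given the past $b$ steps earlier. The argument proves Guo's theorem with its missing confidence factor restored. For the single-sample cost it also removes the dependence on $M$, and it lowers the mixing term in the failure probability from $4\mu\beta(b)$ to $\sqrt\mu\,\beta(b)$. We do not claim that the power $K^2$ is optimal.
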